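\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\H}{\mathcal H}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{Stochastic Fixed-Point Iterations at the Accuracy of the Sample Mean:\\ Sharp Residual Bounds without Any Variance Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $T$ be the mean of random nonexpansive operators $T_\xi$ on a Hilbert space. Cortild, Cartis and Peypouquet obtained residual bounds for stochastic Krasnoselskii-Mann iterations when $T_\xi p$ has finite variance $\sigma_*^2$ at a fixed point $p$. For an anchored variant, we prove a last-iterate bound that needs neither a finite variance nor a fixed point. When a fixed point $p$ exists, the expected residual after $N$ evaluations is at most $1+o(1)$ times the expected error of the sample mean of $N$ copies of $T_\xi p$, for every nondegenerate integrable noise law. With a finite moment of order $\alpha\in(1,2)$ at $p$, this gives the optimal complexity $\Theta(\varepsilon^{-\alpha/(\alpha-1)})$, without clipping or knowledge of $\alpha$. With finite variance, it identifies the minimax oracle complexity as $(1+o(1))\sigma_*^2/\varepsilon^2$, leading constant included. A vanishing fraction of the sampled operators is evaluated at two points, and some such reuse is necessary for the latter result.

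\vspace{1em}\noindent\textbf{Keywords.} Krasnoselskii-Mann Iterations, Anchoring, Heavy-Tailed Noise, Minimax Oracle Complexity.

\vspace{1em}\noindent\textbf{Mathematics Subject Classification.} 47J26, 62L20, 65K10, 90C15.
\end{abstract}

\section{Introduction}

Many problems in stochastic optimization and operator splitting ask for a point $x$ of a real separable Hilbert space $\H$ with a small residual
\[
\|Tx-x\|,\qquad T=\E_{\xi\sim\mathcal D}[T_\xi],
\]
when only the random nonexpansive operators $T_\xi$ can be evaluated. The basic method is the stochastic Krasnoselskii-Mann iteration
\begin{equation}\tag{SKM}
x_{k+1}=(1-\lambda_k)x_k+\lambda_kT_{\xi_k}x_k .
\end{equation}
Cortild, Cartis and Peypouquet \cite{CCP} showed that its analysis does not need a uniform variance bound. It suffices that $\E\|(T_\xi-T)p\|^2\le\sigma_*^2$ at one point $p\in\Fix(T)$. Under this hypothesis, their Theorems 2.10 and 2.11 give expected residual $\varepsilon$ after $\mathcal O(\varepsilon^{-4})$ evaluations for a random iterate, and after $\mathcal O(\varepsilon^{-6})$ for the last one.

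We remove the variance hypothesis and determine the best achievable accuracy. Our benchmark is the error of the sample mean at a point $p$,
\[
\eta_n(p)=\frac1n\sum_{i=1}^n(T_{\xi^{(i)}}-T)p,
\]
where $\xi^{(1)},\xi^{(2)},\dots$ are the independent samples in the order in which they are drawn. This is the error in $Tp$ made by someone who is told $p$ and spends every evaluation there. We show that Algorithm \ref{alg} essentially matches it without being told $p$. Throughout, $R_\xi=I-T_\xi$ and $R=I-T$.

\begin{algorithm}[H]
\renewcommand{\thealgorithm}{ASKM}
\caption{(Anchored Stochastic Krasnoselskii-Mann)}\label{alg}
\begin{algorithmic}
\Require $x_0\in\H$, relaxation $\lambda\in(0,1/4]$, batch size $B\ge1$. Set $x_{-1}=x_0$ and $v_{-1}=0$.
\For{$k=0,\dots,K-1$}
\State Draw independent $\xi_{k,1},\dots,\xi_{k,B}\sim\mathcal D$ and let $\bar R_k=\frac1B\sum_{i=1}^BR_{\xi_{k,i}}$
\State $v_k=\frac1{k+1}\bar R_kx_k+\frac k{k+1}\big(v_{k-1}+R_{\xi_{k,1}}x_k-R_{\xi_{k,1}}x_{k-1}\big)$
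\State $x_{k+1}=\beta_kx_0+(1-\beta_k)(x_k-\lambda v_k)$, where $\beta_k=\frac1{1+\lambda(k+1)}$
\EndFor
\State \Return $x_K$
\end{algorithmic}
\end{algorithm}

The vector $v_k$ estimates $Rx_k$, so $x_k-\lambda v_k$ is a Krasnoselskii-Mann step. A run uses $n=BK$ samples and at most $(B+1)K$ evaluations.

\textbf{Motivation.} The problem is well defined as soon as $T_\xi x$ is integrable, and the contraction factor of $T$ may equal one. Averaging and recursive variance reduction are known to attain the constant of the sample mean for nondegenerate problems with finite variance \cite{PJ,ROOT}. We ask whether nondegeneracy or finite variance is needed for this.

\textbf{Contributions.} Write $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$.
\begin{enumerate}
\item Assuming only integrability and nonexpansiveness in mean square, we prove that for $q\in\{1,2\}$ and \emph{every} $p\in\H$,
\[
\|Tx_K-x_K\|_{L^q}\le(1+43\sqrt\lambda)\big(\|Tp-p\|+\|\eta_n(p)\|_{L^q}\big)+\frac{3\|x_0-p\|}{\lambda^2K}
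\]
(Theorem \ref{thm:main}). A tuning that depends only on the budget makes the leading factor $1+o(1)$.
\item If the noise at a fixed point within distance $D$ of $x_0$ has $\alpha$-th moment at most $\sigma_*^\alpha$, where $\alpha\in(1,2]$, the complexity is $\mathcal O(D/\varepsilon+(\sigma_*/\varepsilon)^{\alpha/(\alpha-1)})$. One parameter choice achieves this for all $\alpha$, and we prove a matching lower bound. For $\alpha<2$, the last residual is $o(K^{1/\alpha-1})$ almost surely.
\item For finite variance, the minimax number of evaluations needed for mean-square residual $\varepsilon^2$ is $(1+o(1))\sigma_*^2/\varepsilon^2$ (Corollary \ref{cor:exact}). The rescaled residual is also asymptotically dominated in law by the norm of the Gaussian limit of the sample mean.
\end{enumerate}

\textbf{Comparison with Previous Works.} Residual bounds for (SKM) itself appear in \cite{BC,CCP,TCS}. Almost sure convergence of stochastic approximation with infinite variance is studied in \cite{NNNM}. The closest complexity results are the following.
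\begin{itemize}
\item Under uniformly bounded variance, Chen and Luo \cite{CL} reach $\tilde{\mathcal O}(\varepsilon^{-2})$ by recursive regularization. Yang et al.\ \cite{YJCCX} and Yoon and Loizou \cite{YL} reduce the overhead to a squared logarithm. Lee \cite{Lee} treats dual anchoring under iterate-dependent noise.
\item Anchoring was combined with recursive variance reduction by Cai et al.\ \cite{CSGD}, and by Diakonikolas \cite{Dia}, who obtains $\tilde{\mathcal O}(\varepsilon^{-2})$ with high probability. The method closest to ours is VRAF of Lee and Kim \cite{LK}, for monotone inclusions. With two evaluations per iteration, it has mean-square residual at most $35(\bar L^2D^2+\sigma^2)/(K+2)$, where $\bar L$ is a mean-square Lipschitz constant and $\sigma^2$ is a uniform variance bound.
\item Leading constant one for the gradient norm was obtained by Li et al.\ \cite{ROOT} under strong convexity. Mou et al.\ \cite{ROOTSA} give instance-dependent bounds for contractions. In both, the burn-in period diverges in the nonexpansive limit.
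\end{itemize}

\begin{table}[H]
\centering\small
\caption{Evaluations needed for residual $\varepsilon$. ``Reuse'' says whether a sampled operator is evaluated at more than one point.}
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Reference}&\textbf{Noise assumption}&\textbf{Reuse}&\textbf{Complexity}\\\hline
\cite{CCP}&variance at $p$&No&$\mathcal O(\varepsilon^{-4})$ random, $\mathcal O(\varepsilon^{-6})$ last iterate\\
\cite{YJCCX}&uniform variance&No&$\mathcal O(D/\varepsilon+\sigma^2\varepsilon^{-2}\ln^2(\sigma/\varepsilon))$\\
\cite{YL}&uniform variance&No&$\mathcal O(D/\varepsilon+\sigma^2\varepsilon^{-2}\ln^2(D/\varepsilon))$\\
\cite{LK}&uniform variance&Yes&$\mathcal O((D^2+\sigma^2)\varepsilon^{-2})$\\
Cor.~\ref{cor:rates}&$\alpha$-th moment at $p$&Yes&$\Theta(D/\varepsilon+(\sigma_*/\varepsilon)^{\alpha/(\alpha-1)})$\\
Cor.~\ref{cor:exact}&variance at $p$&Yes&$(1+o(1))\,\sigma_*^2\varepsilon^{-2}$, exact\\\hline
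\end{tabular}
\end{table}

We know of no earlier bound for general nonexpansive problems that has the sharp constant, or the optimal rate under infinite variance. Our results concern Algorithm \ref{alg}, not the unmodified (SKM). They also use a condition on the sampled operators, as \cite{CCP,YL} do, whereas \cite{CL,YJCCX,LK} allow wider operator classes.

Several ingredients are borrowed. The anchor is Halpern's \cite{Hal}. For $B=1$, the estimator $v_k$ is that of \cite{STORM} with the weights of \cite{ROOT}. Our energy is of the type used for fast Krasnoselskii-Mann methods \cite{BN} and their block-coordinate versions \cite{TL}, and an anchor shifted by the estimation error also appears in the potential of \cite{LK}. The sharp constant comes from making the anchor weight about $1/\lambda$ times larger than Halpern's, and from separating the noise at $p$ from all other errors.

\textbf{Structure.} Section \ref{sec:results} contains the assumptions, the upper bounds and the lower bounds. Section \ref{sec:cases} specializes them to minimization and splitting. Appendix \ref{sec:aux} proves two probabilistic lemmas.

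\section{Convergence Results}\label{sec:results}

We first bound the part of the noise that depends on the iterates, and then absorb it into an energy. What remains is the noise at the reference point $p$.

\subsection{Assumptions}

\begin{assumption}[Problem Assumption]\label{ass:problem}
The map $(\xi,x)\mapsto T_\xi x$ is jointly measurable, $T_\xi x$ is Bochner integrable with mean $Tx$ for each $x$, and $\E\|T_\xi x-T_\xi y\|^2\le\|x-y\|^2$ for all $x,y\in\H$.
\end{assumption}

This covers the setting of \cite{CCP}, where almost every $T_\xi$ is nonexpansive. Expanding the square shows that the last condition is equivalent to
\begin{equation}\label{eq:coco}
\E\|R_\xi x-R_\xi y\|^2\le2\ip{Rx-Ry}{x-y}.
\end{equation}
The main theorem needs nothing else. The next assumption serves only to turn it into explicit rates. The case $\alpha=2$ is the hypothesis of \cite{CCP}.

\begin{assumption}[Moment Assumption]\label{ass:moment}
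For some $\alpha\in(1,2]$, there is $p\in\Fix(T)$ with $\|x_0-p\|\le D$ and $\E\|(T_\xi-T)p\|^\alpha\le\sigma_*^\alpha$.
\end{assumption}

We let the algorithm run indefinitely from a deterministic $x_0$. Let $\F_k$ be generated by the batches $0,\dots,k-1$, and let $\E_k$ denote integration over batch $k$ with the past held fixed. Fix an arbitrary $p\in\H$ and set
\begin{gather*}
e_k=x_k-p,\qquad r_k=Rx_k-Rp,\qquad w_k=(k+1)e_k-ke_{k-1},\qquad g_k=(k+1)r_k-kr_{k-1},\\
\zeta_k=\bar R_kp,\qquad h_k=\bar R_kx_k-\bar R_kp+k(R_{\xi_{k,1}}x_k-R_{\xi_{k,1}}x_{k-1}),\qquad \nu_k=h_k-g_k .
\end{gather*}
The quantities in the first line are $\F_k$-measurable. The $\zeta_k$ are i.i.d.\ with mean $Rp$. Moreover, $\E_k\nu_k=0$ and
\begin{equation}\label{eq:v}
(k+1)v_k-kv_{k-1}=g_k+\nu_k+\zeta_k .
\end{equation}
For deterministic $x$, let $m(x)=\E\|\bar R_0x-\bar R_0p\|^2$. By convexity and \eqref{eq:coco}, $m(x)\le2\ip{Rx-Rp}{x-p}$. Hence
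\begin{equation}\label{eq:H}
H_k=k\big(2\ip{r_{k-1}}{e_{k-1}}-m(x_{k-1})\big)\quad\text{satisfies}\quad0\le H_k\le2k\ip{r_{k-1}}{e_{k-1}}.
\end{equation}

The following lemma replaces the variance transfer lemma of \cite{CCP}. It involves only differences of evaluations, which have finite second moments even when $\zeta_k$ does not.

\begin{lemma}[Telescoping Variance Bound]\label{lem:var}
Under Assumption \ref{ass:problem}, for all $k\ge0$,
\[
\|g_k\|^2+\E_k\|\nu_k\|^2=\E_k\|h_k\|^2\le2\ip{g_k}{w_k}-H_{k+1}+H_k .
\]
\end{lemma}
\begin{proof}
For all $y,y',z,z'\in\H$,
\begin{equation}\label{eq:bilinear}
\ip{(k+1)y-ky'}{(k+1)z-kz'}=(k+1)\ip yz-k\ip{y'}{z'}+k(k+1)\ip{y-y'}{z-z'}.
\end{equation}
Let $\delta_i=R_{\xi_{k,i}}x_k-R_{\xi_{k,i}}x_{k-1}$, and let $\bar\delta$ be the mean of $\delta_1,\dots,\delta_B$. Then $h_k=G+k(\delta_1-\bar\delta)$, where
\[
G=(k+1)(\bar R_kx_k-\bar R_kp)-k(\bar R_kx_{k-1}-\bar R_kp).
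\]
Both $G$ and $\bar\delta$ are symmetric in the samples of the batch, so $\E_k\ip G{\delta_1-\bar\delta}=\E_k\ip{\bar\delta}{\delta_1-\bar\delta}=0$. Applying \eqref{eq:bilinear} to $\|G\|^2$ gives
\begin{align*}
\E_k\|h_k\|^2&=(k+1)m(x_k)-km(x_{k-1})+k(k+1)\E_k\|\bar\delta\|^2+k^2\E_k\|\delta_1-\bar\delta\|^2\\
&\le(k+1)m(x_k)-km(x_{k-1})+k(k+1)\E_k\|\delta_1\|^2 .
\end{align*}
By \eqref{eq:coco} and \eqref{eq:bilinear}, the last term is at most
\[
2k(k+1)\ip{r_k-r_{k-1}}{e_k-e_{k-1}}=2\ip{g_k}{w_k}-2(k+1)\ip{r_k}{e_k}+2k\ip{r_{k-1}}{e_{k-1}}.\qedhere
\]
\end{proof}

\subsection{Residual Bounds}

Put $b=1/\lambda\ge4$ and $c=b-1$. For $k\ge0$, define
\begin{gather*}
u_k=be_0-\lambda kv_{k-1}-ce_{k-1},\qquad d_k=u_k-e_{k-1},\qquad s_k=w_k-\lambda g_k,\\
a_k=be_0-\lambda k(v_{k-1}-r_{k-1}),\qquad M_k=\lambda\sum_{j<k}\nu_j,\qquad V_k=\|u_k\|^2+c\|e_{k-1}\|^2+\lambda H_k .
\end{gather*}
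The update of the iterates reads $(k+b)e_k=be_0+ke_{k-1}-\lambda kv_{k-1}$, which also holds for $k=0$. Equivalently,
\begin{equation}\label{eq:w}
w_k+ce_k=be_0-\lambda kv_{k-1}.
\end{equation}
From \eqref{eq:v} and \eqref{eq:w} we obtain
\begin{equation}\label{eq:rec}
u_{k+1}=s_k-\lambda(\nu_k+\zeta_k),\qquad a_{k+1}=a_k-\lambda(\nu_k+\zeta_k).
\end{equation}

\begin{lemma}[Decrease Inequality]\label{lem:dec}
Under Assumption \ref{ass:problem}, for all $k\ge0$,
\begin{align}
\|s_k\|^2+c\|e_k\|^2+\lambda H_{k+1}&\le V_k-\frac c{k+b}\|d_k\|^2-\lambda\E_k\|\nu_k\|^2,\label{eq:dec}\\
V_k&\le\|d_k\|^2+\lambda\|a_k\|^2.\label{eq:Vd}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:w}, $u_k=w_k+c(e_k-e_{k-1})$, and so $d_k=(k+b)(e_k-e_{k-1})$. Therefore $w_k=u_k-\frac c{k+b}d_k$ and $e_k=e_{k-1}+\frac1{k+b}d_k$. Expanding,
\[
\|w_k\|^2+c\|e_k\|^2=\|u_k\|^2+c\|e_{k-1}\|^2-\frac c{k+b}\Big(2-\frac b{k+b}\Big)\|d_k\|^2 .
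\]
Lemma \ref{lem:var} and $\lambda\le1$ give
\[
\|s_k\|^2=\|w_k\|^2-2\lambda\ip{g_k}{w_k}+\lambda^2\|g_k\|^2\le\|w_k\|^2-\lambda H_{k+1}+\lambda H_k-\lambda\E_k\|\nu_k\|^2 .
\]
These two displays prove \eqref{eq:dec}. Next, $d_k+\lambda kr_{k-1}=a_k-be_{k-1}$. Substituting $u_k=d_k+e_{k-1}$ in $V_k$ and using \eqref{eq:H},
\[
V_k\le\|d_k\|^2+b\|e_{k-1}\|^2+2\ip{d_k+\lambda kr_{k-1}}{e_{k-1}}=\|d_k\|^2+2\ip{a_k}{e_{k-1}}-b\|e_{k-1}\|^2 .
\]
Young's inequality now yields \eqref{eq:Vd}.
\end{proof}

We say that an adapted process $(X_k)$ in a separable Hilbert space, with $X_0$ deterministic, is \emph{driven by} $(Z_k)$ if
\begin{equation}\label{eq:driven}
X_{k+1}=Y_k+W_k+Z_k,\qquad\E_kW_k=0,\qquad\|Y_k\|^2+2\E_k\|W_k\|^2\le\|X_k\|^2 .
\end{equation}
Here $Y_k$ is $\F_k$-measurable, while $Z_k$ is integrable, $\F_{k+1}$-measurable and independent of $\F_k$. The vectors $W_k$ and $Z_k$ may depend on each other. Lemma \ref{lem:driven} shows that such a process grows no faster than a random walk with steps $Z_k$, up to constants.

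Let $(\theta_k)\subset[0,1]$ be deterministic weights with
\begin{equation}\label{eq:theta}
\frac{k+1}{k+b}\,\theta_{k+1}\le\theta_k\le\theta_{k+1}.
\end{equation}
Put $\rho_k=\theta_k+5\lambda$ and $\tau_k=\lambda(1-\theta_k)$. In $\H^3\times\R$, define
\begin{align*}
X_k&=\Big(\sqrt{\rho_k}\,u_k,\ \sqrt{\tau_k}\,a_k,\ M_k,\ \sqrt{\rho_k(c\|e_{k-1}\|^2+\lambda H_k)}\Big),\\
Z_k&=-\lambda\big(\sqrt{\rho_{k+1}}\,\zeta_k,\ \sqrt{\tau_{k+1}}\,\zeta_k,\ 0,\ 0\big).
\end{align*}

\begin{lemma}[Separation of the Noise]\label{lem:sep}
Under Assumption \ref{ass:problem}, $(X_k)$ is driven by $(Z_k)$, and $\|X_0\|^2=(b+5)\|e_0\|^2$. If $K\ge1$ and $\theta_{K+1}=1$, then
\begin{equation}\label{eq:path}
\|Rx_K\|\le\|Rp\|+\|\eta_{BK}(p)\|+\frac{b\|e_0\|+\sqrt2\,\|X_K\|}{\lambda(K+1)} .
\end{equation}
\end{lemma}
\begin{proof}
We have $\|X_k\|^2=\rho_kV_k+\tau_k\|a_k\|^2+\|M_k\|^2$. The value of $\|X_0\|^2$ follows from $V_0=b\|e_0\|^2$ and $a_0=be_0$. By \eqref{eq:rec}, $X_{k+1}=Y_k+W_k+Z_k$ with
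\begin{align*}
Y_k&=\Big(\sqrt{\rho_{k+1}}\,s_k,\ \sqrt{\tau_{k+1}}\,a_k,\ M_k,\ \sqrt{\rho_{k+1}(c\|e_k\|^2+\lambda H_{k+1})}\Big),\\
W_k&=-\lambda\big(\sqrt{\rho_{k+1}}\,\nu_k,\ \sqrt{\tau_{k+1}}\,\nu_k,\ -\nu_k,\ 0\big).
\end{align*}
Condition \eqref{eq:theta} gives $0\le\theta_{k+1}-\theta_k\le\rho_{k+1}c/(k+b)$. Together with \eqref{eq:Vd}, this implies
\[
\rho_{k+1}\Big(V_k-\frac c{k+b}\|d_k\|^2\Big)\le\rho_kV_k+(\theta_{k+1}-\theta_k)(V_k-\|d_k\|^2)\le\rho_kV_k+(\tau_k-\tau_{k+1})\|a_k\|^2 .
\]
Hence \eqref{eq:dec} yields $\|Y_k\|^2\le\|X_k\|^2-\lambda\rho_{k+1}\E_k\|\nu_k\|^2$. Since $\lambda\le1/4$, we have $2\lambda\rho_{k+1}\le\rho_{k+1}/2$ and $2\lambda(1+\tau_{k+1})\le5\lambda/2\le\rho_{k+1}/2$. Thus
\[
2\E_k\|W_k\|^2=2\lambda^2(\rho_{k+1}+\tau_{k+1}+1)\E_k\|\nu_k\|^2\le\lambda\rho_{k+1}\E_k\|\nu_k\|^2,
\]
and \eqref{eq:driven} holds.

For \eqref{eq:path}, note that \eqref{eq:w} gives $\lambda(K+1)r_K+ce_K=a_K-s_K$. Let $y=(a_K-s_K)/(\lambda(K+1))$. Since $\ip{r_K}{e_K}\ge0$, we get $\ip{r_K}{y-r_K}\ge0$, that is, $\|r_K-y/2\|\le\|y\|/2$. By \eqref{eq:rec}, $a_K=be_0-M_K-\lambda K(Rp-\eta_{BK}(p))$. With $\kappa=K/(K+1)$, this means
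\[
y=-\kappa Rp+z,\qquad z=\kappa\,\eta_{BK}(p)+\frac{be_0-M_K-s_K}{\lambda(K+1)} .
\]
It follows that
\[
\|Rx_K\|\le\|Rp+y/2\|+\|y\|/2\le\Big(1-\frac\kappa2\Big)\|Rp\|+\frac\kappa2\|Rp\|+\|z\|=\|Rp\|+\|z\| .
\]
Finally, $\rho_{K+1}\ge1$, so $\|M_K+s_K\|\le\sqrt2\|Y_K\|\le\sqrt2\|X_K\|$.
\end{proof}

We can now prove the main result. The weights $\theta_k$ appear only in the analysis, and they can be chosen with average $\lambda$. This makes the last term of \eqref{eq:path} small relative to the sample mean.

\begin{theorem}[Comparison with the Sample Mean]\label{thm:main}
Let Assumption \ref{ass:problem} hold, and let $(x_k)$ be generated by Algorithm \ref{alg}. Let $K\ge1$, $n=BK$ and $p\in\H$. Then, almost surely,
\[
\|Tx_K-x_K\|\le\|Tp-p\|+\|\eta_n(p)\|+\Delta_K,
\]
where the random variable $\Delta_K\ge0$ satisfies, for $q\in\{1,2\}$, with $C_1=43$ and $C_2=6$,
\[
\|\Delta_K\|_{L^q}\le\frac{3\|x_0-p\|}{\lambda^2K}+\sqrt\lambda\,\Big(4\|Tp-p\|+C_q\|\eta_n(p)\|_{L^q}\Big).
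\]
For $q=1$, the right-hand side is always finite.
\end{theorem}
\begin{proof}
Take $\theta_k=1$ for $k\ge K+1$, and $\theta_k=\frac{k+1}{k+b}\theta_{k+1}$ for $k\le K$. Let $\Delta_K$ be the last term in \eqref{eq:path}. For $k\le K$ we have $b\theta_k=(k+1)\theta_{k+1}-k\theta_k$, so $\sum_{k=0}^K\theta_k=\lambda(K+1)$. The numbers $\omega_k=\rho_{k+1}+\tau_{k+1}\le\theta_{k+1}+6\lambda$ therefore satisfy
\[
\sum_{k<K}\omega_k\le7\lambda(K+1).
\]
By the Cauchy-Schwarz inequality,
\[
\sum_{k<K}\|\E Z_k\|=\lambda\|Rp\|\sum_{k<K}\sqrt{\omega_k}\le\lambda(K+1)\sqrt{7\lambda}\,\|Rp\| .
\]
Set
\[
Q^2=\sum_{k<K}\|Z_k-\E Z_k\|^2=\lambda^2\sum_{k<K}\omega_k\|\zeta_k-Rp\|^2,\qquad S^2=\sum_{k<K}\|\zeta_k-Rp\|^2 .
\]
The $\zeta_k$ are i.i.d., so $\E[\|\zeta_k-Rp\|^2\mid S]=S^2/K$. Using the conditional Jensen inequality when $q=1$, we obtain
\[
\|Q\|_{L^q}\le\lambda\sqrt{7\lambda(K+1)/K}\,\|S\|_{L^q}\le\lambda(K+1)\sqrt{7\lambda}\,\frac{\|S\|_{L^q}}K .
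\]
Now $\sum_{k<K}(\zeta_k-Rp)=-K\eta_n(p)$. Hence $\|S\|_{L^2}=K\|\eta_n(p)\|_{L^2}$, and Lemma \ref{lem:square} gives $\|S\|_{L^1}\le2\sqrt2K\|\eta_n(p)\|_{L^1}$. Items 1 and 2 of Lemma \ref{lem:driven} then yield
\[
\|\Delta_K\|_{L^q}\le\frac{b+\sqrt{2(b+5)}}{\lambda(K+1)}\|e_0\|+\sqrt{14\lambda}\,\Big(\|Rp\|+c_q\|\eta_n(p)\|_{L^q}\Big),
\]
with $c_1=8\sqrt2$ and $c_2=\sqrt2$. We conclude with $\sqrt{2(b+5)}\le2b$, $\sqrt{14}\le4$, $16\sqrt7\le43$ and $\sqrt{28}\le6$.
\end{proof}

\begin{corollary}[Rates for Fixed Parameters]\label{cor:rates}
Let Assumption \ref{ass:problem} hold.
\begin{enumerate}
\item If $\Fix(T)\ne\emptyset$, then $\E\|Tx_K-x_K\|\to0$.
\item Under Assumption \ref{ass:moment}, the choice $\lambda=1/4$, $B=1$ gives, for all $K\ge1$,
\[
\E\|Tx_K-x_K\|\le\frac{48D}K+\frac{45\sigma_*}{K^{1-1/\alpha}} .
\]
\item Under Assumption \ref{ass:moment} with $\alpha=2$, for all $K\ge1$,
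\[
\|Tx_K-x_K\|_{L^2}\le(1+6\sqrt\lambda)\frac{\sigma_*}{\sqrt{BK}}+\frac{3D}{\lambda^2K} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} at a fixed point $p$. For Item 1, $\E\|\eta_n(p)\|\to0$ by the law of large numbers in $L^1$. For Item 2, Lemma \ref{lem:square}, the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^\alpha}$ and Jensen's inequality give $\E\|\eta_n(p)\|\le2\sigma_*n^{1/\alpha-1}$. For Item 3, $\|\eta_n(p)\|_{L^2}\le\sigma_*/\sqrt n$.
\end{proof}

\begin{corollary}[Leading Constant One]\label{cor:one}
Let Assumption \ref{ass:problem} hold. Given a budget of $N\ge3$ evaluations, let $\hat x_N$ be the output of Algorithm \ref{alg} with
\[
\lambda=\tfrac14N^{-1/6},\qquad B=\lceil N^{1/12}\rceil,\qquad K=\lfloor N/(B+1)\rfloor .
\]
Then $\E\|T\hat x_N-\hat x_N\|\to\inf_{x\in\H}\|Tx-x\|$. Moreover, the following hold for every $p\in\Fix(T)$.
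\begin{enumerate}
\item For $q\in\{1,2\}$, with absolute implied constants,
\[
\|T\hat x_N-\hat x_N\|_{L^q}\le\big(1+\mathcal O(N^{-1/12})\big)\|\eta_N(p)\|_{L^q}+\mathcal O\big(\|x_0-p\|N^{-7/12}\big).
\]
Unless $T_\xi p=p$ almost surely, the right-hand side is $(1+o(1))\|\eta_N(p)\|_{L^q}$.
\item If $T_\xi p$ has finite variance and $G$ is a centered Gaussian vector with the same covariance, then for all $t>0$,
\[
\limsup_{N\to\infty}\P\big(\sqrt N\|T\hat x_N-\hat x_N\|\ge t\big)\le\P(\|G\|\ge t).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Here $N/n=1+\mathcal O(N^{-1/12})$ and $1/(\lambda^2K)=\mathcal O(N^{-7/12})$. Theorem \ref{thm:main} and the law of large numbers give $\limsup_N\E\|R\hat x_N\|\le\|Rp\|$ for every $p\in\H$, which proves the first claim.

The sequence $j\eta_j(p)$ is a martingale, so $n\|\eta_n(p)\|_{L^q}\le N\|\eta_N(p)\|_{L^q}$. This gives the inequality in Item 1. By Lemma \ref{lem:square} and the Cauchy-Schwarz inequality, $\E\|\eta_N(p)\|\ge\E\|T_\xi p-p\|/\sqrt{8N}$. The second term is therefore negligible when the noise is nonzero.

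For Item 2, $\sqrt N\Delta_K\to0$ in $L^2$, while $\sqrt N\eta_n(p)$ converges in law to $G$ by the central limit theorem in $\H$. The portmanteau theorem concludes.
\end{proof}

The almost sure rate in \cite{CCP} is $K^{-1/4}$, up to logarithms, for the running minimum. We obtain a faster rate for the last iterate.

\begin{theorem}[Almost Sure Last-Iterate Rates]\label{thm:as}
Let Assumptions \ref{ass:problem} and \ref{ass:moment} hold, and fix $\lambda$ and $B$. Then, almost surely,
\[
\|Tx_K-x_K\|=\begin{cases}o\big(K^{1/\alpha-1}\big)&\text{if }1<\alpha<2,\\ o\big(K^{-1/2}(\ln K)^s\big)\text{ for every }s>1/2&\text{if }\alpha=2.\end{cases}
\]
\end{theorem}
\begin{proof}
Take $\theta_k\equiv1$. Then \eqref{eq:path} holds for all $K$ with the same process $(X_k)$, and the $Z_k$ are i.i.d., centered, and have a finite $\alpha$-th moment. Apply Item 3 of Lemma \ref{lem:driven} to $(X_k)$ and to the process $\sum_{j<k}\zeta_j=-k\eta_{Bk}(p)$, which is driven by $(\zeta_k)$ with $W_k=0$.
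\end{proof}

\subsection{Lower Bounds and Exact Complexity}

For $D,\sigma_*>0$, let $\mathcal P_\alpha(D,\sigma_*)$ be the class of problems that satisfy Assumptions \ref{ass:problem} and \ref{ass:moment} and in which every $T_\xi$ is nonexpansive. Methods may be adaptive and randomized. The arguments below are standard, and the third adapts the noisy binary search of Foster et al.\ \cite{Foster}. We include them to show that the hard instances lie in this class.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Consider a method that samples at most $N\ge1$ operators, evaluates them at any number of points, and returns $\hat x$.
\begin{enumerate}
\item $\sup_{\mathcal P_2(D,\sigma_*)}\E\|T\hat x-\hat x\|^2\ge(N/\sigma_*^2+\pi^2/D^2)^{-1}$.
\item $\sup_{\mathcal P_\alpha(D,\sigma_*)}\E\|T\hat x-\hat x\|\ge\frac14\max\big\{D/N,\ \min\{D,\sigma_*N^{1/\alpha-1}\}\big\}$.
\item Suppose that each sampled operator is evaluated only once, and that $\E\|T\hat x-\hat x\|\le\varepsilon\le D/4$ throughout $\mathcal P_2(D,\sigma_*)$. Then $N\ge\frac{\sigma_*^2}{4\varepsilon^2}\ln(J/4)$, where $J=\lfloor D/(4\varepsilon)\rfloor$.
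\end{enumerate}
\end{theorem}
\begin{proof}
We take $\H=\R$ and $x_0=0$. The examples extend to any nonzero $\H$ by acting as the identity on the orthogonal complement of a line.
\begin{enumerate}
\item Let $T_\xi x=\xi$ with $\xi\sim\mathcal N(p,\sigma_*^2)$ and $|p|\le D$. The residual is $|\hat x-p|$. The prior density $D^{-1}\cos^2(\pi p/(2D))$ on $[-D,D]$ has Fisher information $\pi^2/D^2$, and the samples have Fisher information $N/\sigma_*^2$. By the van Trees inequality \cite{GL}, the Bayes mean-square error is at least the reciprocal of their sum.

\item Call a sample exceptional with probability $s=1/(2N)$. We use two pairs of problems, each indexed by a sign.

In the first pair, $T_\xi\equiv\pm D$ for exceptional samples and $T_\xi=I$ otherwise. There is no noise at $p=\pm D$, and the residual is $s|x\mp D|$.

In the second pair, let $a=\frac12\min\{D,\sigma_*N^{1/\alpha-1}\}$. Take $T_\xi\equiv\pm a/s$ for exceptional samples and $T_\xi\equiv0$ otherwise. Then $p=\pm a$, the residual is $|x\mp a|$, and $\E|T_\xi p-p|^\alpha\le2s^{1-\alpha}a^\alpha\le\sigma_*^\alpha$.

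With probability at least $1/2$, none of the $N$ samples is exceptional, and then the output does not depend on the sign. Averaged over the sign, the expected residual is thus at least $sD/2$ for the first pair and $a/2$ for the second.

\item For $j=1,\dots,J$, let $p_j=4\varepsilon j$, and let $\varphi_j(x)$ be the projection of $x-p_j$ onto $[-2\varepsilon,2\varepsilon]$. Put $\varphi_0=0$. Let $\P_j$ be the law of the transcript and output when $T_\xi x=x-\varphi_j(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma_*^2)$. These problems belong to $\mathcal P_2(D,\sigma_*)$.

The events $E_j=\{|\hat x-p_j|<2\varepsilon\}$ are disjoint, so $\P_0(E_j)\le1/J$ for some $j\ge1$. Markov's inequality gives $\P_j(E_j)\ge1/2$. Each answer carries fresh Gaussian noise, and $|\varphi_j|\le2\varepsilon$. The data processing inequality and the chain rule for relative entropy give
\[
\tfrac12\ln J-\ln2\le\mathrm{KL}(\P_j\,\|\,\P_0)\le2N\varepsilon^2/\sigma_*^2 .\qedhere
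\]
\end{enumerate}
\end{proof}

Item 2 shows that, for $\varepsilon<D/4$, the complexity $\mathcal O(D/\varepsilon+(\sigma_*/\varepsilon)^{\alpha/(\alpha-1)})$ given by Corollary \ref{cor:rates} is optimal up to a factor depending only on $\alpha$. For finite variance, the constant can be identified.

\begin{corollary}[Exact Oracle Complexity]\label{cor:exact}
Let $N_*(\varepsilon)$ be the least budget of evaluations with which some method guarantees $\E\|T\hat x-\hat x\|^2\le\varepsilon^2$ throughout $\mathcal P_2(D,\sigma_*)$. For $0<\varepsilon<D$ and every $\delta\in(0,1/2]$,
\[
\frac{\sigma_*^2}{\varepsilon^2}-\frac{\pi^2\sigma_*^2}{D^2}\le N_*(\varepsilon)\le\Big(\frac{1+6\delta}{1-\delta}\Big)^2\frac{\sigma_*^2}{\varepsilon^2}+\frac{6D}{\delta^5\varepsilon}+2 .
\]
In particular, $\varepsilon^2N_*(\varepsilon)\to\sigma_*^2$ as $\varepsilon\to0$. For methods that evaluate each sample only once, the corresponding limit is $+\infty$.
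\end{corollary}
\begin{proof}
The lower bound and the last sentence follow from Items 1 and 3 of Theorem \ref{thm:lower}. For the upper bound, let $n_0$ be the first term on the right. Choose $\lambda=\delta^2$, $K=\lceil3D/(\delta^5\varepsilon)\rceil$ and $B=\lceil n_0/K\rceil$. Item 3 of Corollary \ref{cor:rates} bounds the residual in $L^2$ by $(1-\delta)\varepsilon+\delta\varepsilon$, and the number of evaluations is at most $(B+1)K\le n_0+2K$. For the limit, let $\varepsilon\to0$ and then $\delta\to0$.
\end{proof}

For fixed $\delta$, only $\mathcal O(D/\varepsilon)$ of the samples in this construction are evaluated twice.

\section{Special Cases}\label{sec:cases}

In the two settings below, the fixed-point residual controls the natural optimality measure with no loss in the constant. We assume that the sampled maps are measurable in $\xi$ and Bochner integrable at each point. As before, $n=BK$ and $q\in\{1,2\}$.

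\subsection{Stochastic Gradient Methods}

Let $f=\E[f_\xi]$, where each $f_\xi$ is convex and $L$-smooth and $\nabla f=\E[\nabla f_\xi]$. The operators $T_\xi=I-\frac2L\nabla f_\xi$ are nonexpansive by the Baillon-Haddad theorem \cite{BauCom}. Dividing the bound of Theorem \ref{thm:main} by $2/L$ gives the following.

\begin{corollary}[Gradient Norm]
For every minimizer $x_*$ of $f$,
\[
\|\nabla f(x_K)\|_{L^q}\le(1+C_q\sqrt\lambda)\Big\|\frac1n\sum_{i=1}^n\nabla f_{\xi^{(i)}}(x_*)\Big\|_{L^q}+\frac{3L\|x_0-x_*\|}{2\lambda^2K} .
\]
\end{corollary}

For convex samples, the unit leading constant of \cite{ROOT} is therefore attainable without strong convexity.

\subsection{Stochastic Backward-Forward Splitting}

Let $A$ be maximally monotone, and let $C=\E[C_\xi]$ with each $C_\xi$ $\tau$-cocoercive. Following \cite{CCP}, take the nonexpansive operators $T_\xi=(I-\gamma C_\xi)J_{\gamma A}$, where $\gamma\in(0,2\tau)$ and $J_{\gamma A}=(I+\gamma A)^{-1}$.

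\begin{corollary}[Inclusion Residual]
If $0\in(A+C)y_*$, then $y_K=J_{\gamma A}x_K$ satisfies
\[
\big\|\dist(0,(A+C)y_K)\big\|_{L^q}\le(1+C_q\sqrt\lambda)\Big\|\frac1n\sum_{i=1}^n(C_{\xi^{(i)}}-C)y_*\Big\|_{L^q}+\frac{3\|x_0-y_*+\gamma Cy_*\|}{\gamma\lambda^2K} .
\]
\end{corollary}
\begin{proof}
The point $p=y_*-\gamma Cy_*$ satisfies $J_{\gamma A}p=y_*$. Hence $Tp=p$ and $(T_\xi-T)p=-\gamma(C_\xi-C)y_*$. Also, $(x_K-Tx_K)/\gamma=(x_K-y_K)/\gamma+Cy_K\in(A+C)y_K$. Apply Theorem \ref{thm:main}.
\end{proof}

The lifted three-operator maps of \cite[Section 3.3]{CCP} are nonexpansive as well, so Theorem \ref{thm:main} also bounds their fixed-point residual without a variance condition.

\section{Conclusion}

The residual of a mean of nonexpansive operators can be made as small, to first order, as the error of the sample mean at an unknown fixed point. This requires only integrable noise. It gives optimal rates under heavy tails, and the exact leading term of the oracle complexity under the assumptions of \cite{CCP}.

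\paragraph{Outlook.} Our results concern residuals. Unlike \cite{CCP}, we do not prove weak convergence of the iterates. We have not optimized the lower-order terms, and the second-order behavior of $N_*(\varepsilon)$ remains open.

\appendix
\section{Auxiliary Results}\label{sec:aux}

The first lemma is the classical Marcinkiewicz-Zygmund inequality with explicit constants.

\begin{lemma}\label{lem:square}
Let $U_1,\dots,U_n$ be independent, integrable and centered in $\H$, and let $S^2=\sum_i\|U_i\|^2$. Then
$\frac12\E\|\sum_iU_i\|\le\E S\le2\sqrt2\,\E\|\sum_iU_i\|$.
\end{lemma}
\begin{proof}
Let $(\epsilon_i)$ be independent random signs. By symmetrization \cite[Lemma 6.3]{LT},
\[
\tfrac12\E\Big\|\sum_i\epsilon_iU_i\Big\|\le\E\Big\|\sum_iU_i\Big\|\le2\E\Big\|\sum_i\epsilon_iU_i\Big\| .
\]
Given $(U_i)$, the sum $\sum_i\epsilon_iU_i$ has $L^2$ norm $S$. Its $L^1$ norm lies between $S/\sqrt2$ and $S$, by the Khinchin-Kahane inequality with its best constant \cite{LO}.
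\end{proof}

The next proof compares truncated moments with a square function, in the spirit of Klass \cite{Klass}.

\begin{lemma}\label{lem:driven}
Let $(X_k)$ be driven by $(Z_k)$ in the sense of \eqref{eq:driven}. Put $\mu=\sum_{k<K}\|\E Z_k\|$ and $Q^2=\sum_{k<K}\|Z_k-\E Z_k\|^2$.
\begin{enumerate}
\item $\|X_K\|_{L^2}\le\|X_0\|+\mu+\sqrt2\,\|Q\|_{L^2}$.
\item $\|X_K\|_{L^1}\le\|X_0\|+\mu+4\|Q\|_{L^1}$.
\item Suppose the $Z_k$ are i.i.d.\ and centered, with $\E\|Z_0\|^\alpha<\infty$. If $1<\alpha<2$, then $\|X_k\|=o(k^{1/\alpha})$ almost surely. If $\alpha=2$, then $\|X_k\|=o(k^{1/2}(\ln k)^s)$ almost surely for every $s>1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Z_k'=Z_k-\E Z_k$, $z_k=\|Z_k'\|$ and $X_{k+1}'=Y_k+W_k+Z_k'$. Since $2\ip{W_k}{Z_k'}\le\|W_k\|^2+z_k^2$,
\begin{equation}\label{eq:step}
\|X_{k+1}'\|^2\le\Gamma_k+2\ip{Y_k}{Z_k'}+2z_k^2,\qquad\text{where }\Gamma_k=\|Y_k+W_k\|^2+\|W_k\|^2 .
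\end{equation}
By \eqref{eq:driven}, $\E_k\Gamma_k\le\|X_k\|^2$.
\begin{enumerate}
\item By \eqref{eq:step} and Minkowski's inequality,
\[
\|X_{k+1}\|_{L^2}\le\big(\|X_k\|_{L^2}^2+2\E z_k^2\big)^{1/2}+\|\E Z_k\| .
\]
Induction gives $\|X_K\|_{L^2}\le(\|X_0\|^2+2\E Q^2)^{1/2}+\mu$.

\item For $t>0$, let $f(x)=(t^2+\|x\|^2)^{1/2}$, which is $1$-Lipschitz. Write $F=f(X_k)\ge\max\{t,\|Y_k\|\}$ and
\[
\ell=\frac{t^2+\Gamma_k+F^2}{2F}+\frac{\ip{Y_k}{Z_k'}}F,\qquad\text{so that}\quad\E_k\ell\le F .
\]
The inequality $\sqrt a\le(a+F^2)/(2F)$ and \eqref{eq:step} give $f(X_{k+1}')\le\ell+z_k^2/t$. The same inequality and the Lipschitz property give $f(X_{k+1}')\le\sqrt{t^2+\Gamma_k}+z_k\le\ell+2z_k$. Hence
\begin{equation}\label{eq:drift}
\E_kf(X_{k+1})\le f(X_k)+\|\E Z_k\|+\E\min\{z_k^2/t,\,2z_k\}.
\end{equation}
If $\E Q=0$, sum over $k$ and let $t\to0$. Otherwise take $t=\E Q$. The variable $Q_k=(Q^2-z_k^2)^{1/2}$ is independent of $z_k$, and satisfies $Q\le z_k+Q_k$ and $\E Q_k\le t$. With the convention $0/0=0$, Jensen's inequality in $Q_k$ gives
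\[
t=\sum_{k<K}\E\frac{z_k^2}Q\ge\sum_{k<K}\E\frac{z_k^2}{z_k+Q_k}\ge\sum_{k<K}\E\frac{z_k^2}{z_k+t}\ge\frac13\sum_{k<K}\E\min\{z_k^2/t,\,2z_k\}.
\]
Summing \eqref{eq:drift} now gives $\E\|X_K\|\le f(X_0)+\mu+3t\le\|X_0\|+\mu+4t$.

\item Let $\psi=\E\min\{z_0^2/t,2z_0\}$. By \eqref{eq:drift}, $f(X_k)-t+(2^j-k)\psi$ is a nonnegative supermartingale for $k\le2^j$. It is at least $t$ whenever $\|X_k\|\ge2t$. The maximal inequality gives
\[
\P\Big(\max_{k\le2^j}\|X_k\|\ge2t\Big)\le\frac{\|X_0\|^2}{2t^2}+2^{j+1}\E\min\Big\{\frac{z_0^2}{t^2},\frac{z_0}t\Big\}.
\]
Fix $\epsilon>0$. If $1<\alpha<2$, take $t=\epsilon2^{j/\alpha}$. For $z\ge0$, splitting the sum at $2^j=z^\alpha$ into two geometric series shows that
\[
\sum_{j\ge1}2^j\min\{z^22^{-2j/\alpha},\,z2^{-j/\alpha}\}\le C(\alpha)\,z^\alpha .
\]
The probabilities are therefore summable in $j$. If $\alpha=2$, they are summable with $t=\epsilon2^{j/2}j^s$. In both cases, apply the Borel-Cantelli lemma and let $\epsilon\to0$ along a sequence.\qedhere
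\end{enumerate}
\end{proof}

\end{document}
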